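# Theory of Memoryless Expert Routing: The Optimal Switching Cost of Worker-Task Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** In memoryless worker-task assignment, $M$ workers serve $M$ tasks drawn from $N$ types, and the assignment may depend only on the current demand. The switching cost is the largest number of workers that change type when one task is replaced. Finding its optimal value was posed as an open problem in 2017. For $2M\le N\le\mathrm{poly}(M)$, the best bounds known to us are $O(\log^2 M)$ and $\Omega(\log M/\log\log M)$. We prove that the optimal cost is $\Theta(\log M)$ whenever $\Omega(M)\le N\le\mathrm{poly}(M)$. Our building block is the comparator of a sorting network. It resembles a two-expert case of the rule, used in mixture-of-experts (MoE) models of edge computing, that sends each task to its best idle expert. For arbitrary $N$, a second construction replaces the factor $\log N$ in the previous upper bound by less than $\log^*N$, and this determines the optimal cost up to that factor for all $N\ge2M$. Our lower bound also holds for randomized rules with spare experts. It gives the tight cost $\Theta(1+\log(1/\varepsilon))$ for strongly history-independent storage allocation at load $1-\varepsilon$.

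## I. Introduction

A server that specializes in one type of task pays a price when it is moved to another. Li and Duan [1] study this effect in mobile edge computing. They treat servers as MoE experts, route each task to the idle expert with the highest noisy score, and penalize changes of the experts' models through a locality loss. Their analysis concerns randomly arriving tasks and a gate that learns from the past.

We study a worst-case problem that [1] does not consider. Suppose that the experts know the current demand for each type and nothing about the past. Each expert must then compute its own role from the demand alone. How many experts must change roles when a single task is replaced?

This is the memoryless worker-task assignment problem of Su, Su, Dornhaus and Lynch [2]. Su and Wein [3] proved lower bounds of 3 and 4. Berger, Kuszmaul, Polak, Tidor and Wein [4] obtained cost $O(\log M\log(MN))$ by the probabilistic method. They also showed by a Ramsey argument that the cost is $M$ when $N$ is sufficiently large, and they left the gap open. Kuszmaul [5] then proved a lower bound of $\Omega(\log M/\log\log M)$ through history-independent storage allocation [6], [7]. We know of no later improvement on either side.

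Closing the gap raises two difficulties.

- *Handling every demand.* The construction of [4] has $O(\log M)$ phases. Each phase repeats a hashing step $O(\log(MN))$ times so that it succeeds on all demands at once. An optimal rule cannot afford this repetition.
- *Adding costs across time scales.* Replacing $k$ tasks may change only $O(k)$ experts between the first and last assignments. A logarithmic lower bound must therefore find new switches at each scale without counting any switch twice.

Our contributions are as follows.

- *A gating network with logarithmic cost.* Under top-1 routing to idle experts, one extra task makes exactly one extra expert busy. The costs of successive gates therefore add. Arranging two-expert gates as a sorting network gives an explicit rule of cost $O(\log(MN))$ (Section III).
- *Almost no dependence on the number of types.* We give the tasks names that are small ordered forests. This lowers the cost to $O(h\log M/\log h)$, where $h=1+\log^*(1+\log_MN)$ (Section IV).
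- *A matching lower bound.* For $N\ge2M$, every rule has cost at least $\frac14\log M$, even if it is randomized. We also find the optimal expected cost for every number of spare experts (Section V).

Several tools come from earlier work. Sorting networks were used for distributed renaming in [9], where the measure is step complexity. Naming a string by where it differs from its neighbor underlies deterministic coin tossing [10]. Our compression of rows and then columns resembles the Cerlienco–Mureddu correspondence [11]. Our lower bound is a multiscale argument in the spirit of [5], and it charges switches to a tree over time as in the information transfer method [12].

## II. System Model and Problem Setting

Logarithms have base 2 unless marked otherwise, and $[n]=\{1,\dots,n\}$. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(j)=2^{\mathrm{tow}(j-1)}$. We write $\log^*x$ for the least $j\ge0$ with $\mathrm{tow}(j)\ge x$.

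### A. Memoryless Assignment

There are $M\ge2$ experts, $N\ge2$ task types and $K\le M$ concurrent tasks. The number of spare experts is $g=M-K$.

A *demand* is a vector $d\in\mathbb Z_{\ge0}^N$ with sum $K$. An *assignment* for $d$ puts exactly $d_j$ experts on each type $j$ and leaves the others idle. Two demands are *adjacent* if their $\ell_1$ distance is 2.

**Definition 1.** A *memoryless rule* maps each demand to an assignment for it. Its *switching cost* is the maximum, over adjacent demands, of the number of experts on which the two assignments differ. For $K=M$, the minimum cost of a rule is denoted by $\mathrm{sw}(M,N)$.

A randomized rule is a distribution over rules. Its cost is the maximum, over adjacent demands, of the expected number of experts that switch. If the models of distinct types are at unit distance, the number of switches is an unweighted form of the locality loss of [1].

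### B. Routers

We represent a demand $d$ by the set of distinct tasks
$$S(d)=\{(j,c):1\le c\le d_j\}\subseteq[N]\times[M].$$
Adjacent demands give sets of the form $S+x$ and $S+x'$, where $S+x$ means $S\cup\{x\}$ with $x\notin S$.

**Definition 2.** A *router* $\rho$ gives each admissible set $S$ an injection $\rho_S$ from $S$ into a set of *names*. Write $\rho(S)$ for its image.

- The insertion of $x$ into $S$ is *regular* if $\rho(S+x)=\rho(S)+\nu$ for some $\nu$, called the *new name*.
- Its *displacement* $\delta_\rho(S,x)$ is the number of $y\in S$ with $\rho_{S+x}(y)\ne\rho_S(y)$.
- The router is *monotone* if all its insertions are regular.

The new name need not be the name that $x$ receives.

## III. Our Gating Network Design for Memoryless Routing

We first build a router whose displacement is logarithmic in the size of the task universe. We then design a preliminary stage that shrinks the universe.

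### A. Top-1 Gates and Their Composition

A *top-1 gate* has a pool of experts, a fixed order on tasks, and a fixed ranking of the pool for each task. The tasks present are processed in order, and each takes its highest-ranked idle expert. This is the routing rule of [1] with the scores frozen.

**Lemma 1.** *A top-1 gate is monotone on sets no larger than its pool.*

Appendix A has the proof. A single large gate can still be expensive. If all tasks share one ranking, a new task that comes first in the order displaces all the others. The next lemma lets us use many small gates instead.

**Lemma 2.**

*(a) Suppose that inserting $x$ into $S$ is regular for $\rho$ with new name $\nu$, and that inserting $\nu$ into $\rho(S)$ is regular for $\rho'$. Then the insertion is regular for the router that applies $\rho$ and then $\rho'$. Its displacement is at most $\delta_\rho(S,x)+\delta_{\rho'}(\rho(S),\nu)$.*

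*(b) A monotone router on subsets of $[N]\times[M]$ of size at most $K$, with names in $[M]$, defines a memoryless rule. Between $S+x$ and $S+x'$, at most $2+\delta_\rho(S,x)+\delta_\rho(S,x')$ experts switch.*

We prove this in Appendix B. We also run routers *in parallel*, on disjoint parts of a universe and with disjoint sets of names. An insertion then affects only the part that contains it.

The only external result that our proofs use is the theorem of Ajtai, Komlós and Szemerédi [8]. It states that, for an absolute constant $C_0$ and every $n\ge2$, there is an explicit sorting network on $n$ wires with at most $C_0\log n$ layers, each consisting of disjoint comparators.

**Proposition 1 (Sorting router).** *On any universe of size $n\ge2$, there is a monotone router with $\rho(S)=[\,|S|\,]$ for all $S$ and displacement at most $C_0\log n$. Consequently,*
$$\mathrm{sw}(M,N)\le2+2C_0\log(MN).$$

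The proof, in Appendix C, replaces each comparator by a top-1 gate with two virtual experts. This bound already has the optimal order when $N$ is between $M$ and a fixed power of $M$.

### B. Prefix Gates and Forest Names

For a set $S$ of binary strings of equal length, call a string $p$ *branching* if both $p0$ and $p1$ are prefixes of members of $S$.

Write $S=\{x_1<\dots<x_k\}$ in lexicographic order. The *prefix gate* gives $x_1$ a special name $\bot$. For $j\ge2$, it names $x_j$ by the longest common prefix of $x_{j-1}$ and $x_j$. This is a bijection from $S\setminus\{x_1\}$ onto the branching strings, because a branching string $p$ goes precisely to the first member of $S$ that starts with $p1$.

The length of a branching string lies in an exponentially smaller universe than the string itself. We separate strings of equal length by recursion, and record the recursion in an ordered rooted forest.

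Let $\varnothing$ be the empty forest. For forests $\alpha$ and $\beta$, let $\alpha\oplus\beta$ consist of $\alpha$ followed by one more tree, formed by putting a new root above $\beta$. Every nonempty forest has a unique expression of this form. Let $|\nu|$ be the number of nodes of $\nu$. Its *height* is the largest number of nodes on a path from a root to a leaf. Its *volume* is defined by
$$\mathrm{vol}(\varnothing)=1,\qquad \mathrm{vol}(\alpha\oplus\beta)=\mathrm{vol}(\alpha)\bigl(1+\mathrm{vol}(\beta)\bigr).\tag{1}$$

Let $U_0$ be a single point, and let $U_h$ be the set of binary strings of length $|U_{h-1}|$. Thus $|U_h|=\mathrm{tow}(h)$. We identify the possible lengths $0,\dots,|U_{h-1}|-1$ of branching strings with the elements of $U_{h-1}$.

**Definition 3 (Forest router).** The router $R_0$ names the point of $U_0$ by $\varnothing$. For $h\ge1$ and nonempty $S\subseteq U_h$, the router $R_h$ has three steps.

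1. Apply the prefix gate. The task named $\bot$ receives the final name $\varnothing$.
2. For each length $i$, let the *row* $B_i$ consist of the branching strings of length $i$, padded with zeros to lie in $U_h$. Apply $R_h$ to each row. A string of $B_i$ that receives $\alpha$ is now called $(i,\alpha)$.
3. For each forest $\alpha$, let the *column* $C_\alpha\subseteq U_{h-1}$ be $\{i:\alpha\in R_h(B_i)\}$. Apply $R_{h-1}$ to each column. If $i\in C_\alpha$ receives $\beta$, then $(i,\alpha)$ receives the final name $\alpha\oplus\beta$.

The recursion terminates because $|B_i|<|S|$. Every step is injective, so $R_h$ is a router.

For the complete rule, set
$$h=1+\log^*(1+\log_MN),\qquad D=\lceil\log M\rceil,\qquad \Lambda=\frac{2h\log M}{\log(h+1)}.\tag{2}$$
Then $h\ge2$ and $|U_h|\ge2^{1+\log_MN}$, so $|U_h|^D\ge MN$. Fix an injection of $[N]\times[M]$ into $U_h^D$. Let $\mathcal V$ be the set of $D$-tuples of forests with at most $\Lambda$ nodes in total.

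> **Algorithm 1: Memoryless routing**
>
> 1. Given the demand $d$, encode $S(d)$ as a subset of $U_h^D$.
> 2. For $j=1,\dots,D$, group the current tuples by all coordinates other than $j$. In each group, apply $R_h$ to coordinate $j$.
> 3. Apply the sorting router for the universe $\mathcal V$ to the resulting tuples.
> 4. Give each task to the expert whose index it receives.

## IV. Theoretical Guarantee on the Switching Cost of Our Design

We must show that Line 2 displaces few tasks and produces names in $\mathcal V$. Both facts follow from the relation between the size of a name and its volume.

**Proposition 2.** *For every $h\ge0$:*

*(a) $R_h$ is monotone, and an insertion with new name $\nu$ has displacement at most $|\nu|$.*

*(b) Every $\nu\in R_h(S)$ has height at most $h$ and volume at most $|S|$.*

Appendix D contains the proof. An expensive insertion must create a large forest. The following lemma, proved in Appendix E, shows that a large forest of small height has large volume.

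**Lemma 3.** *Let $h\ge1$. A forest $F$ of height at most $h$ satisfies*
$$|F|\le\frac{2h}{\log(h+1)}\log\mathrm{vol}(F).$$

**Theorem 1.** *Algorithm 1 is well defined and has switching cost at most $2+2(1+4C_0)\Lambda$. Hence, with $h$ as in (2),*
$$\mathrm{sw}(M,N)=O\!\left(\frac{h}{\log h}\,\log M\right).$$

See Appendix F for the proof. For $N=2^M$, the bound of [4] is no better than the trivial cost $M$. Theorem 1 gives $o(\log M\log^*M)$ in that case.

## V. Theoretical Limits and the Optimal Switching Cost

As a benchmark, consider one top-1 gate on all $M$ experts, where each task ranks the experts by its own independent random noise. Thus the rankings are independent and uniform. An expected cost of logarithmic order is already known to be attainable [4], [5]. We include the short calculation for this gate in Appendix G.

**Proposition 3.** *The top-1 gate with random rankings has expected switching cost at most $2+2\ln\frac{M}{g+1}$.*

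To show that no rule does substantially better, we trace how one assignment turns into another. A *placement* of a set of $K$ distinct tasks is an injection of that set into $[M]$.

Let $\phi$ and $\phi'$ be placements of $S$ and $S'$. The *chain* of $a\in S\setminus S'$ starts with $x_0=a$. While $x_j\in S$, it visits the expert $\phi(x_j)$ and lets $x_{j+1}$ be the task that $\phi'$ puts on this expert. The chain *fails* if that expert is idle under $\phi'$. Otherwise it ends on reaching $S'\setminus S$.

**Lemma 4.** *Chains are finite, distinct chains visit disjoint sets of experts, and at most $g$ chains fail. The placements $\phi$ and $\phi'$ differ at every visited expert. The chain of $a$ is unchanged if $\phi'$ is replaced by a placement that omits $a$ and agrees with $\phi'$ on the experts of that chain.*

The proof is in Appendix H. The chains match departed tasks to new tasks, and for a memoryless rule this matching cannot depend on the order of the updates. A random order then forces switches at every time scale.

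**Theorem 2.** *Let $n\le\min\{K,N-K\}$ be a power of two. Every randomized memoryless rule has switching cost at least*
$$1+\tfrac14\log n\quad\text{if }g=0,\qquad\qquad \tfrac14\log(n/g)\quad\text{if }g\ge1.$$

We prove this in Appendix I. Chains also give bounds when there are few types or very many. Part (b) below extends the Ramsey argument of [4] so that its requirement on $N-M$ depends only on the desired cost.

**Proposition 4.**

*(a) If $N<2M$, then $\displaystyle \mathrm{sw}(M,N)\ge\frac{\log(N/4)}{8(\lceil M/N\rceil+1)}$.*

*(b) If $N>M$, then $\mathrm{sw}(M,N)\ge\min\{M,\lfloor\frac12\log^*(N-M)\rfloor\}$.*

Appendix J proves both parts. We can now state the main result.

**Theorem 3.** *Fix $c\ge1$. Implied constants may depend on $c$.*

*(a) If $M/c\le N\le M^c$, then*
$$\mathrm{sw}(M,N)=\Theta(\log M).$$

*(b) For all $N\ge2M$, with $h$ as in (2),*
$$\Omega\bigl(\log M+\min\{M,\log^*N\}\bigr)\le\mathrm{sw}(M,N)\le O\Bigl(\min\Bigl\{M,\frac{h\log M}{\log h}\Bigr\}\Bigr).$$
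*If also $M\le(\log^*N)^c$, then $\mathrm{sw}(M,N)=\Theta(\min\{M,\log^*N\})$.*

*(c) If $N\ge2K$, the optimal cost of a randomized rule with $g$ spare experts is $\Theta\bigl(1+\log\frac{M}{g+1}\bigr)$.*

Appendix K assembles the proof. By part (c), noisy top-1 routing is optimal in expectation up to a constant factor. A constant expected cost requires a constant fraction of the experts to be spare.

Theorem 3 has two further consequences.

- *Storage allocation.* A strongly history-independent allocator with $M$ slots is a randomized memoryless rule on sets, and the proof of Theorem 2 uses only sets. A replacement is one deletion and one insertion, and each moved item changes at most two slots. Taking $g+1=\varepsilon M$ shows that the optimal expected cost is $\Theta(1+\log(1/\varepsilon))$. This removes the $\log\log(1/\varepsilon)$ gap in [5].
- *Hamming embeddings.* Listing the experts' types maps each $M$-subset $S$ of $[N]$ to a word in $[N]^M$. For an optimal rule, the words of $S$ and $S'$ are at Hamming distance between $|S\setminus S'|$ and $\mathrm{sw}(M,N)\,|S\setminus S'|$. The distortion $O(\log M\log N)$ of [4] therefore improves to $O(h\log M/\log h)$.

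## VI. A Worked Example of the Forest Router

Take $U_2=\{00,01,10,11\}$. Write $\bullet$ for a single node, $P$ for a path of two nodes, and $\bullet\bullet$ for two isolated nodes. The table lists the names given by $R_2$ as the four strings are inserted.

| Inserted | 00 | 01 | 10 | 11 | New name | Its volume | Displaced |
|---|---|---|---|---|---|---|---|
| 00 | $\varnothing$ | | | | $\varnothing$ | 1 | none |
| 01 | $\varnothing$ | $\bullet$ | | | $\bullet$ | 2 | none |
| 11 | $\varnothing$ | $P$ | | $\bullet$ | $P$ | 3 | 01 |
| 10 | $\varnothing$ | $P$ | $\bullet$ | $\bullet\bullet$ | $\bullet\bullet$ | 4 | 11 |

In each of the last two insertions, an old task changes its name. The set of names still gains exactly one element, so the next stage of Algorithm 1 sees a single insertion.

## VII. Conclusions

The optimal switching cost of memoryless worker-task assignment is $\Theta(\log M)$ when the number of types is at least linear and at most polynomial in $M$. A network of two-expert top-1 gates attains it. We also determined the optimal expected cost with any number of spare experts, provided $N\ge2K$.

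Two ranges remain unresolved. For superpolynomial $N$, our deterministic bounds can differ by a factor $O(\log^*N/\log\log^*N)$. For $N=o(M)$, the upper bound $O(\log M)$ still holds, but our lower bound does not match it. The constant in our upper bound is large because it comes from [8].

## Appendix

### A. Proof of Lemma 1

Run the gate on $S$ and on $S+x$ side by side. The runs agree until $x$ is processed. Just afterwards, their idle sets are $I$ and $I\setminus\{z\}$ for some expert $z\in I$.

Consider the next task of $S$. If its best expert in $I$ is not $z$, both runs choose that expert. Otherwise the first run chooses $z$ and the second chooses some $z'$, leaving idle sets $I\setminus\{z\}$ and $I\setminus\{z,z'\}$. In both cases, the second idle set is again the first with one expert removed. By induction this holds at the end. ∎

### B. Proof of Lemma 2

(a) The final images are $\rho'(\rho(S))$ and $\rho'(\rho(S)+\nu)$, so the insertion is regular. Suppose that the final name of $y\in S$ changes. Then either $\rho$ displaces $y$, or $\rho'$ displaces $\rho_S(y)$. Since $\rho_S$ is injective, the second case holds for at most $\delta_{\rho'}(\rho(S),\nu)$ tasks.

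(b) Put expert $\rho_{S(d)}(j,c)$ on type $j$. In a regular insertion no busy expert becomes idle. Hence an expert whose task changes between $S$ and $S+x$ ends up with $x$ or with a displaced task. There are at most $1+\delta_\rho(S,x)$ such experts. Adding the corresponding bound for $x'$ proves the claim. ∎

### C. Proof of Proposition 1

Identify the universe with the $n$ wires of the network of [8], oriented to put larger values first. Consider a comparator on wires $u,v$ that sends the maximum to $u$. Replace it by a top-1 gate with pool $\{u,v\}$, in which both tasks prefer $u$ and the task on wire $u$ goes first. A lone task leaves on $u$, and two tasks keep their wires. The gate therefore acts on the occupancy bits exactly as the comparator does.

The gate is monotone by Lemma 1. Its displacement is at most one, since it holds at most one task before an insertion. A layer runs such gates in parallel, so it is also monotone with displacement at most one.

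By Lemma 2(a), the whole network is monotone with displacement at most $C_0\log n$. It sorts the indicator vector of $S$, so the occupied outputs are $[\,|S|\,]$. The bound on $\mathrm{sw}(M,N)$ follows from Lemma 2(b) with $n=MN$. ∎

### D. Proof of Proposition 2

We use induction on $h$ and, for fixed $h$, on $|S|$. Both parts are immediate for $h=0$.

(a) If $S$ is empty, the new name is $\varnothing$ and nothing is displaced. Suppose that $S$ is nonempty, and follow the insertion of $x$ through Definition 3.

In Step 1, every branching string stays branching, and their number rises from $|S|-1$ to $|S|$. The insertion is therefore regular, and its new name is a branching string of some length $i$. Only the successor of $x$ gets a new predecessor, so at most one task is displaced.

In Step 2, only the row $B_i$ changes, and it gains one element. Since $|B_i|<|S|$, the induction hypothesis applies. The step is regular, has a new name $(i,\alpha)$, and displaces at most $|\alpha|$ elements.

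In Step 3, only the column $C_\alpha$ changes, and it gains $i$. By the hypothesis for $h-1$, the step is regular, has a new name $\alpha\oplus\beta$, and displaces at most $|\beta|$ elements.

By Lemma 2(a), the whole insertion is regular, with displacement at most $1+|\alpha|+|\beta|=|\alpha\oplus\beta|$.

(b) The claim is clear for $\nu=\varnothing$. Let $\nu=\alpha\oplus\beta$. By induction, $\alpha$ has height at most $h$ and $\beta$ has height at most $h-1$. Thus $\nu$ has height at most $h$.

Induction also gives $|C_\alpha|\ge\mathrm{vol}(\beta)$, and $|B_i|\ge\mathrm{vol}(\alpha)$ for each $i\in C_\alpha$. So $S$ has at least $\mathrm{vol}(\alpha)\mathrm{vol}(\beta)$ branching strings with lengths in $C_\alpha$.

Let $i_0$ be the smallest length in $C_\alpha$. Before padding, $B_{i_0}$ is a set of strings of length $i_0$. This set has $|B_{i_0}|-1\ge\mathrm{vol}(\alpha)-1$ branching strings of its own. They are also branching for $S$, and they are shorter than $i_0$, so we have not counted them yet. Therefore
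$$|S|-1\ge\mathrm{vol}(\alpha)\mathrm{vol}(\beta)+\mathrm{vol}(\alpha)-1=\mathrm{vol}(\nu)-1.\qquad∎$$

### E. Proof of Lemma 3

By (1), volume is multiplicative under concatenation, and putting a root above a forest increases its volume by one. A *full subtree* consists of a node and all its descendants. Induction on the forest gives two facts:

- Every forest $F$ has $\mathrm{vol}(F)\ge|F|+1$.
- If $T_1,\dots,T_r$ are disjoint full subtrees of $F$, then $\mathrm{vol}(F)\ge\prod_j\mathrm{vol}(T_j)$.

Call a node *small* if its full subtree has at most $h$ nodes, and *large* otherwise. Put $q=\log\mathrm{vol}(F)/\log(h+1)$.

The small nodes are partitioned into disjoint full subtrees of sizes $m_j\le h$. The two facts and the concavity of the logarithm give
$$\log\mathrm{vol}(F)\ge\sum_j\log(1+m_j)\ge\frac{\log(1+h)}{h}\sum_jm_j.$$
Hence there are at most $hq$ small nodes.

Now consider the large nodes with no large child. Their full subtrees are disjoint, and each has volume greater than $h+1$. There are thus at most $q$ of them. Every large node lies on a path from a root to one of these nodes, and each such path has at most $h$ nodes. Hence there are at most $hq$ large nodes, and $|F|\le2hq$. ∎

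### F. Proof of Theorem 1

Let $S\subseteq U_h^D$ with $|S|\le M$. We claim the following for $0\le j\le D$. If the tuple $(\nu_1,\dots,\nu_j,x_{j+1},\dots,x_D)$ is present after $j$ passes of Line 2, then at least $\prod_{i\le j}\mathrm{vol}(\nu_i)$ members of $S$ end in $(x_{j+1},\dots,x_D)$.

This is trivial for $j=0$. For $j\ge1$, Proposition 2(b) shows that the group which produced $\nu_j$ contains at least $\mathrm{vol}(\nu_j)$ distinct values $x_j$. Apply the claim for $j-1$ to each of them. The resulting subsets of $S$ are disjoint, which proves the claim.

For a final tuple $(\nu_1,\dots,\nu_D)$, the concatenation of its forests therefore has volume at most $M$. It also has height at most $h$. Lemma 3 gives
$$\sum_{j=1}^D|\nu_j|\le\Lambda.\tag{3}$$
Thus every final tuple lies in $\mathcal V$, and Line 3 is well defined.

Next, insert $(x_1,\dots,x_D)$ into a set of size less than $M$. By Proposition 2(a), pass $j$ is regular, has a new name $(\nu_1,\dots,\nu_j,x_{j+1},\dots,x_D)$, and displaces at most $|\nu_j|$ tuples. Lemma 2(a) and (3), applied to the enlarged set, bound the displacement of Line 2 by $\Lambda$.

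To count $\mathcal V$, put a root above each of the $D$ forests and write the result as a balanced string of parentheses. Pad it with closing parentheses to length $2(\lfloor\Lambda\rfloor+D)$. This encoding is injective. Since $D\le\Lambda$, we obtain $\log|\mathcal V|\le4\Lambda$.

By Proposition 1, Line 3 adds displacement at most $4C_0\Lambda$ and gives names in $[M]$. Lemma 2 completes the proof. ∎

### G. Proof of Proposition 3

Insert $x$ into a set $S$ of size $K-1$, and use the notation of Appendix A. Tasks that precede $x$ are not displaced. If the $j$th task of $S$ follows $x$, it is displaced exactly when its best expert in $I$ is $z$. Here $|I|=M-j+1$, and the task's ranking is independent of $(I,z)$. The expected displacement is therefore at most
$$\sum_{j=1}^{K-1}\frac1{M-j+1}=\sum_{i=g+2}^{M}\frac1i\le\ln\frac M{g+1}.$$
Now apply Lemma 2(b). ∎

### H. Proof of Lemma 4

The partial map $x\mapsto(\phi')^{-1}(\phi(x))$ from $S$ to $S'$ is injective, and no starting task $a\in S\setminus S'$ lies in its image. Hence a chain never repeats a task, and two chains never meet. Since $\phi$ is injective, they visit disjoint sets of experts.

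Each failed chain ends at its own idle expert of $\phi'$, and there are $g$ such experts. A visited expert holds $x_j$ under $\phi$, while under $\phi'$ it is idle or holds $x_{j+1}\ne x_j$. Finally, the construction of a chain inspects $\phi'$ only at the experts that it visits. ∎

### I. Proof of Theorem 2

*The update sequence.* Choose disjoint sets of types $Z,A,B$ with $|Z|=K-n$ and $|A|=|B|=n$. We use at most one task of each type. Let $a_1,\dots,a_n$ and $b_1,\dots,b_n$ be independent uniform orderings of $A$ and $B$. For $0\le t\le n$, put
$$S_t=Z\cup\{a_{t+1},\dots,a_n\}\cup\{b_1,\dots,b_t\}.$$
Fix a deterministic rule, and let $\phi_t$ be its placement of $S_t$. We use only that $\phi_t$ is a function of $S_t$.

An expert is *touched* at step $t$ if $\phi_{t-1}$ and $\phi_t$ differ at it. Let $X$ be the total number of touches.

*Charging touches to intervals.* For each dyadic interval $I\subseteq[n]$ of length at least two, let $c_I$ be the number of experts touched in both halves of $I$. For such an expert, consider its last touch in the left half and its first touch in the right half. These touches are consecutive, and $I$ is the smallest dyadic interval containing both.

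An expert with $r\ge1$ touches therefore contributes at most $r-1$ to $\sum_Ic_I$. The $n$ experts that initially hold $A$ are all touched, so
$$X\ge n+\sum_Ic_I.\tag{4}$$

*One interval.* Let $I=(u,v]$ have length $k$ and midpoint $m$. Put
$$A_I=S_u\setminus S_v,\quad B_I=S_v\setminus S_u,\quad A_L=S_u\setminus S_m,\quad B_L=S_m\setminus S_u.$$
For $a\in A_I$, let $\pi(a)$ be the end of its chain from $\phi_u$ to $\phi_v$, with $\pi(a)=\bot$ if the chain fails.

For $a\in A_L$, consider also its chain from $\phi_u$ to $\phi_m$. By Lemma 4, every expert on this chain is touched in the left half. Suppose that the chain does not fail and that none of its experts is touched in the right half. Then $\phi_v$ agrees with $\phi_m$ on these experts. The two chains of $a$ coincide, and so $\pi(a)\in B_L$.

The chains from $\phi_u$ to $\phi_m$ are disjoint, and at most $g$ of them fail. Therefore
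$$c_I\ge\bigl|\{a\in A_L:\pi(a)\notin B_L\}\bigr|-g.\tag{5}$$

Now condition on $S_u$ and $S_v$. This fixes $A_I$, $B_I$ and $\pi$. The sets $A_L$ and $B_L$ remain independent uniform halves of $A_I$ and $B_I$. Each $a\in A_I$ is thus counted in (5) with probability at least $1/4$. We obtain
$$\mathbb E[c_I]\ge\max\{0,\;k/4-g\}.$$

*Summing over scales.* There are $n/2^\ell$ dyadic intervals of length $2^\ell$. By (4),
$$\frac{\mathbb E[X]}n\ge1+\sum_{\ell=1}^{\log n}\max\Bigl\{0,\;\frac14-\frac g{2^\ell}\Bigr\}.\tag{6}$$
For $g=0$, the right side equals $1+\frac14\log n$.

Let $g\ge1$. If $n<4g$, the right side is at least $1>\frac14\log(n/g)$. Otherwise, keep only the terms with $2^\ell\ge4g$. There are at least $\log(n/(4g))$ of them, and their values of $g/2^\ell$ sum to at most $1/2$. The right side is then at least
$$1+\tfrac14\log\frac n{4g}-\tfrac12=\tfrac14\log\frac ng.$$

The distribution of the sequence does not depend on the rule. Hence (6) remains true after averaging over a randomized rule, and some fixed pair of adjacent demands has at least the stated expected cost. ∎

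### J. Proof of Proposition 4

Throughout, $K=M$, and we fix a rule of switching cost $s$.

(a) Put $r=\lceil M/N\rceil$. Let $n$ be the largest power of two not exceeding $N/2$, so that $N/4<n<M$. Choose multiplicities $z_j\le r$ with $\sum_jz_j=M-n$, and let $Z=\{(j,c):1\le c\le z_j\}$. Choose disjoint sets $A$ and $B$, each consisting of $n$ tasks of the form $(j,z_j+1)$.

Every set $S_t$ of Appendix I now represents a demand with multiplicities at most $r+1$. Turn its assignment into a placement by giving the copies of each type to that type's experts in increasing order of index.

One update changes the set of experts of at most $2s$ types. Each of these types has at most $r+1$ experts after the update, so the placement changes at no more than $2s(r+1)$ experts. Inequality (6) applies to these placements with $g=0$. It gives $2s(r+1)\ge\frac14\log n$, which proves the claim.

(b) Let $k=\min\{M,\lfloor\frac12\log^*(N-M)\rfloor\}$, and assume $k\ge1$. Choose disjoint sets of types $Z$ and $A$ of sizes $M-k$ and $k$. Let $W$ be the set of the other $N-M$ types.

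For each $k$-subset $Y\subseteq W$, the chains from the placement of $Z\cup A$ to that of $Z\cup Y$ define a bijection $\pi_Y:A\to Y$. Color $Y$ by the map that sends each $a$ to the rank of $\pi_Y(a)$ in $Y$. This uses at most $k!\le\mathrm{tow}(k)$ colors.

For $y_1<\dots<y_{k+1}$, call $\{y_1,\dots,y_k\}$ and $\{y_2,\dots,y_{k+1}\}$ a *shift pair*. Suppose that both members of a shift pair have the same color. Then each of the $k$ chains has a different end for the two members. By Lemma 4, each chain of the first member visits an expert that switches. These chains are disjoint, so $s\ge k$.

It remains to find such a pair. We use the standard argument for shift graphs, as in [13]. Suppose that a coloring of $j$-subsets with $q$ colors distinguishes all shift pairs, where $j\ge2$. Color each $(j-1)$-subset by the set of colors of its extensions by one larger element.

The color of $\{y_1,\dots,y_j\}$ belongs to the set given to $\{y_1,\dots,y_{j-1}\}$. It does not belong to the set given to $\{y_2,\dots,y_j\}$. The new coloring therefore distinguishes all shift pairs, and it uses at most $2^q$ colors.

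If our original coloring distinguished all shift pairs, then $k-1$ such steps would color the points of $W$ distinctly with at most $\mathrm{tow}(2k-1)$ colors. This is impossible, since $2k-1<\log^*|W|$. ∎

### K. Proof of Theorem 3

Every rule has cost between $1$ and $M$.

(a) Since $\log_MN\le c$, we have $h=O(1)$, and Theorem 1 gives the upper bound. For $N\ge2M$, Theorem 2 applies with some $n>M/2$. For $M/c\le N<2M$, Proposition 4(a) applies with $\lceil M/N\rceil\le c+1$.

(b) The upper bound follows from Theorem 1. The lower bound follows from Theorem 2 and Proposition 4(b), because $\log^*(N-M)\ge\log^*(N/2)\ge\log^*N-1$.

For the last assertion, note that $2\le h\le1+\log^*N$. If $M\le(\log^*N)^c$, then $\log M\le c\log\log^*N$. Hence $h\log M/\log h=O(\log^*N)$.

(c) Proposition 3 gives the upper bound. For the lower bound, apply Theorem 2 with $n>K/2$, and use
$$\frac M{g+1}\le1+\frac{2n}{\max\{g,1\}}.\qquad∎$$

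## References

[1] H. Li and L. Duan, "Theory of mixture-of-experts for mobile edge computing," *IEEE INFOCOM*, 2025. arXiv:2412.15690.

[2] H.-H. Su, L. Su, A. Dornhaus, and N. Lynch, "Ant-inspired dynamic task allocation via gossiping," *SSS*, 2017.

[3] H.-H. Su and N. Wein, "Lower bounds for dynamic distributed task allocation," *ICALP*, 2020.

[4] A. Berger, W. Kuszmaul, A. Polak, J. Tidor, and N. Wein, "Memoryless worker-task assignment with polylogarithmic switching cost," *ICALP*, 2022.

[5] W. Kuszmaul, "Strongly history-independent storage allocation: New upper and lower bounds," *FOCS*, 2023.

[6] M. Naor and V. Teague, "Anti-persistence: History independent data structures," *STOC*, 2001.

[7] G. E. Blelloch and D. Golovin, "Strongly history-independent hashing with applications," *FOCS*, 2007.

[8] M. Ajtai, J. Komlós, and E. Szemerédi, "Sorting in $c\log n$ parallel steps," *Combinatorica*, vol. 3, 1983.

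[9] D. Alistarh, J. Aspnes, K. Censor-Hillel, S. Gilbert, and M. Zadimoghaddam, "Optimal-time adaptive strong renaming, with applications to counting," *PODC*, 2011.

[10] R. Cole and U. Vishkin, "Deterministic coin tossing with applications to optimal parallel list ranking," *Information and Control*, vol. 70, 1986.

[11] L. Cerlienco and M. Mureddu, "From algebraic sets to monomial linear bases by means of combinatorial algorithms," *Discrete Mathematics*, vol. 139, 1995.

[12] M. Pătraşcu and E. D. Demaine, "Logarithmic lower bounds in the cell-probe model," *SIAM Journal on Computing*, vol. 35, 2006.

[13] N. Linial, "Locality in distributed graph algorithms," *SIAM Journal on Computing*, vol. 21, 1992.
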